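# The gain of nonlinear prediction in the representation-learning game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uzan and Weinberger solved their representation-learning game under the mean squared error (MSE) loss when the predictor is linear. We ask how far their minimax regrets can be lowered when the features are log-concave and the predictor is arbitrary. Each of their two formulas is a maximum over an effective dimension $\ell$, which exceeds the representation dimension $r$. We prove that multiplying the $\ell$th term by $c(1-r/\ell)$ gives a lower bound for all predictors, in both pure and mixed strategies. We then construct features that attain this bound up to a constant for flat, polynomially decaying and exponentially decaying spectra, and up to $O(\log r)$ for every spectrum. The main tool is a sharp entropy inequality. It implies that uncorrelated, jointly log-concave vectors of dimensions $k$ and $r$ share at most $\frac k2\log(1+r/k)+O(k)$ nats.

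## 1 Introduction

A low-dimensional representation is often fixed long before it is used, and nothing forces its eventual user to predict linearly. In the game of Uzan and Weinberger [1], one player chooses an $r$-dimensional representation, possibly at random, and an adversary chooses a prediction task from a known class. For linear representations, responses and predictors, they computed the value of the game exactly. It depends on the features only through their covariance.

A nonlinear predictor can use more than the covariance. For Gaussian features it gains nothing. For finitely supported features it gains everything, since a generic one-dimensional projection is injective. In this paper we determine its possible gain for log-concave features, a class that includes the Gaussian laws and the uniform laws on convex bodies.

**Contribution to the game.** We prove a lower bound for all log-concave features (Theorem 2), and give a construction for every covariance and every ellipsoid of tasks (Theorem 3). The table lists the resulting orders, with $\lambda_i$ the spectrum of the game. The last two columns give the smallest regret over all log-concave laws with the prescribed covariance. The last two rows assume $d\ge2r$.

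| Spectrum | Linear, pure [1] | Linear, mixed [1] | Arbitrary, pure | Arbitrary, mixed |
|---|---|---|---|---|
| $\lambda_1=\dots=\lambda_d=1$ | $1$ | $1-r/d$ | $1-r/d$ | $(1-r/d)^2$ |
| $\lambda_i=i^{-\alpha}$ | $\lambda_r$ | $\lambda_r$ | $\lambda_r$ | $\lambda_r$ |
| $\lambda_i=e^{-i^\gamma}$, $0<\gamma\le1$ | $\lambda_r$ | $\lambda_r$ | $r^{-\gamma}\lambda_r$ | $r^{-\gamma}\lambda_r$ |

**Information-theoretic contribution.** The game leads to the following question. How well can $r$ observations predict $k$ unit-variance variables, if all $k+r$ variables are uncorrelated and jointly log-concave? We show that the least possible MSE per variable has order $k/(k+r)$, for all $k$ and $r$ (Theorem 7). A direct application of the slicing theorem [2] gives only the lower bound $e^{-C(1+r/k)}$.

**Related work.** Our proof uses the slicing theorem, and a tensor estimate from the recent proof of the logarithmic Brunn–Minkowski conjecture [3]. Appendix A describes what we take from these and other works.

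## 2 Problem formulation

Notation is collected in Appendix B. Let $\boldsymbol x\in\mathbb R^d$ be centered, with law $P_{\boldsymbol x}$ and covariance $\Sigma_{\boldsymbol x}\succ0$. The response is $\boldsymbol y=f^\top\boldsymbol x+\boldsymbol n$, where $\boldsymbol n$ is square integrable and $\mathbb E[\boldsymbol n\mid\boldsymbol x]=0$. The task $f$ belongs to $\mathcal F_S=\{f:f^\top S^{-1}f\le1\}$ for a given $S\succ0$. The representation is $R^\top\boldsymbol x$, with $R\in\mathbb R^{d\times r}$ and $1\le r<d$.

We let the predictor $Q$ be any measurable function. The regret is then
$$
\mathsf{regret}(R,f)=\min_Q\mathbb E(\boldsymbol y-Q(R^\top\boldsymbol x))^2-\min_Q\mathbb E(\boldsymbol y-Q(\boldsymbol x))^2=\mathbb E\operatorname{Var}(f^\top\boldsymbol x\mid R^\top\boldsymbol x).
$$
The minimax regrets in pure and mixed strategies are
$$
\mathsf{regret}_{\mathsf{pure}}(P_{\boldsymbol x})=\inf_R\max_{f\in\mathcal F_S}\mathsf{regret}(R,f),\qquad
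\mathsf{regret}_{\mathsf{mix}}(P_{\boldsymbol x})=\inf_{\boldsymbol R}\max_{f\in\mathcal F_S}\mathbb E\,\mathsf{regret}(\boldsymbol R,f).
$$
Here $\boldsymbol R$ is a random matrix, independent of the data and known to the predictor.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma_{\boldsymbol x}^{1/2}S\Sigma_{\boldsymbol x}^{1/2}$. For $r<\ell\le d$, let
$$
\beta^{\mathsf{pure}}_\ell=\lambda_\ell,\qquad \beta^{\mathsf{mix}}_\ell=\frac{\ell-r}{\sum_{i=1}^\ell\lambda_i^{-1}},
$$
and set both to zero for $\ell>d$. We write $*$ for either $\mathsf{pure}$ or $\mathsf{mix}$. With linear predictors, the value of the game is $\max_{\ell>r}\beta^*_\ell$ [1, Theorems 2 and 3]. Hence
$$
\mathsf{regret}_*(P_{\boldsymbol x})\le\max_{\ell>r}\beta^*_\ell, \tag{1}
$$
with equality for Gaussian features.

## 3 The log-concave setting under MSE loss

**Definition 1** (The log-concave MSE setting). This is the setting of Section 2, with the additional assumption that $P_{\boldsymbol x}$ has a log-concave density.

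We begin with the lower bound.

**Theorem 2.** *There is a universal constant $c>0$ such that, in the log-concave MSE setting and for both values of $*$,*
$$
\mathsf{regret}_*(P_{\boldsymbol x})\ge c\,\underline\beta^*,\qquad\text{where}\quad \underline\beta^*:=\max_{\ell>r}\Big(1-\frac r\ell\Big)\beta^*_\ell .
$$

The proof is in Appendix E, and its outline is as follows. Within the top $\ell$ eigendirections, any representation leaves $k=\ell-r$ directions with which it is uncorrelated. By Theorem 7 below, no predictor can reduce their average variance by more than a factor of order $\ell/k$. The adversary chooses its task among the top $\ell$ directions.

We next show that gains of this size occur.

**Theorem 3.** *For all $\Sigma_{\boldsymbol x}$, $S$, $r$ and $*$, there is a centered parallelepiped whose uniform law $P_{\boldsymbol x}$ has covariance $\Sigma_{\boldsymbol x}$ and satisfies*
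$$
\mathsf{regret}_*(P_{\boldsymbol x})\le192\,\overline\beta^*,\qquad\text{where}\quad\overline\beta^*:=\frac1r\sum_{\ell=r+1}^{2r}\beta^*_\ell .
$$

Thus, for favorable features, the maximum in (1) is replaced by an average. The construction, also in Appendix E, splits the eigendirections into blocks and places a rotated cube on each block. In a block of size $n$, every coordinate can be predicted from the others with MSE $O(1/n)$, although it is uncorrelated with them. The representation omits one coordinate from each block.

Three comments are in order.

1. *Comparing the bounds.* Since $\beta^*_{r+j}\le(1+r/j)\underline\beta^*$, we always have $\overline\beta^*\le(2+\log r)\underline\beta^*$. In the examples below the logarithm is absent.
2. *The price in dimension.* If $d\ge2r$, then taking $\ell=2r$ gives $\mathsf{regret}_{\mathsf{mix}}\ge c\lambda_{2r}/4$. Up to a constant, doubling $r$ is therefore worth at least as much as randomization and nonlinear prediction together.
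3. *The adversary.* The prior on tasks that proves the mixed bound depends only on $\Sigma_{\boldsymbol x}$, $S$ and $r$. The adversary needs no other knowledge of $P_{\boldsymbol x}$.

**Example 4.** Let $\lambda_i=1$ for all $i\le d$, and let $\delta=1-r/d$. Then $\underline\beta^{\mathsf{pure}}=\delta$ and $\underline\beta^{\mathsf{mix}}=\delta^2$. The average defining $\overline\beta^*$ has $\min\{r,d-r\}\le2\delta r$ nonzero terms, so $\overline\beta^*\le2\underline\beta^*$. Hence the factor $1-r/\ell$ in Theorem 2 has the optimal order for every pair $r<\ell$.

**Example 5.** Let $\lambda_i=i^{-\alpha}$ with $\alpha>0$, and let $d\ge2r$. By Comment 2 and (1), both regrets are $\Theta_\alpha(r^{-\alpha})$ for every log-concave law. Here the representations of [1], used with linear predictors, are optimal up to a constant.

**Example 6.** Let $\lambda_i=e^{-i^\gamma}$ with $0<\gamma\le1$, let $d\ge2r$, and put $w=r^{1-\gamma}$. For $0\le j\le r$,
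$$
e^{-j/w}\le\frac{\lambda_{r+j}}{\lambda_r}\le e^{-\gamma j/(2w)},\qquad \sum_{i\le r+j}\lambda_i^{-1}=\Theta_\gamma\Big(\frac{w}{\lambda_{r+j}}\Big).
$$
Summing over $j$ bounds $\overline\beta^*$ from above, and taking $j=\lceil w\rceil$ bounds $\underline\beta^*$ from below. The least regret is thus $\Theta_\gamma(\lambda_rw/r)$, whereas both linear values are $\Theta_\gamma(\lambda_r)$. The largest possible gain has order $r^\gamma$.

## 4 An entropy inequality for log-concave vectors

For random vectors $X\in\mathbb R^k$ and $Z\in\mathbb R^r$, denote the error covariances of the best affine predictor and of the best predictor by
$$
\Sigma_{X|Z}=\Sigma_X-\Sigma_{XZ}\Sigma_Z^{-1}\Sigma_{ZX},\qquad M_{X|Z}=\mathbb E\operatorname{Cov}(X\mid Z).
$$

**Theorem 7.** *If $(X,Z)\in\mathbb R^k\times\mathbb R^r$ has a log-concave density, then*
$$
h(X\mid Z)\ge\frac12\log\det\Sigma_{X|Z}-\frac k2\log\Big(1+\frac rk\Big)-Ck, \tag{2}
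$$
*and consequently*
$$
(\det M_{X|Z})^{1/k}\ge c\,\frac{k}{k+r}\,(\det\Sigma_{X|Z})^{1/k}. \tag{3}
$$
*For every $k$ and $r$, both inequalities are sharp up to the values of the universal constants $C$ and $c$.*

The proof is in Appendix D. We first reduce to the case in which $X$, given $Z=z$, is uniform on a convex set $K_z$. Tilting $K_z$ exponentially in two opposite directions produces two convex functions of $z$, whose difference tracks the position of $K_z$. A second-order variance inequality shows that this difference is within $O(\sqrt r)$ of an affine function. Thus small fibers must follow a nearly affine path, in which case $X$ is linearly predictable. A volume estimate makes this quantitative in all $k$ directions at once.

1. *The role of $k$.* Applying the scalar case to one coordinate at a time gives only $1/(k+r)$ in (3). That would leave a gap of order $r$ in Example 5.
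2. *Mutual information.* If $X$ and $Z$ are uncorrelated, then (2) and the Gaussian bound on $h(X)$ give
$$I(X;Z)\le\tfrac k2\log(1+r/k)+Ck .$$
3. *Shadows.* Let the uniform law on a convex body $K\subset\mathbb R^d$ be isotropic, and let $P$ be an orthogonal projection with a $k$-dimensional kernel. The proof also gives $|PK|/|K|\le(Cd/k)^{k/2}$. The cube shows that this is sharp up to the value of $C$.

## 5 Conclusion

For log-concave features, dropping the linearity of the predictor can improve the formulas of [1] by a factor of order $1-r/\ell$ in the $\ell$th term, and by no more. Two questions remain.

1. For irregular spectra our bounds may differ by $O(\log r)$. In pure strategies, the inequality $\operatorname{Tr}(M_{X|Z}^{-1}\Sigma_{X|Z})\le C(k+r)$ would close this gap. We have not proved it.
2. The constant in (2) is not explicit, and (2) contains the slicing theorem as the case of independent $X$ and $Z$. Can Theorem 2 be proved with a good explicit constant?

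---

Appendix A discusses related work, Appendix B fixes notation, and Appendix C states the known results we use. Appendix D proves Theorem 7, and Appendix E proves Theorems 2 and 3.

## A Additional related work

**Linear and nonlinear estimation.** The expression $\max_\ell\beta_\ell^{\mathsf{mix}}$ also appears in Novak's work on linear randomized approximation [7]. Foucart and Paouris [8] show that linear estimators of a linear functional are nearly minimax under log-concave observation noise. In their problem the signal is adversarial. In ours it is random and observed without noise, and the gain from nonlinearity can be unbounded.

**Log-concave measures.** The entropic form of the slicing problem was studied by Bobkov and Madiman [9], and the problem was solved by Klartag and Lehec [2] using a bound of Guan. For isotropic $(X,Z)$ it gives $h(X\mid Z)=h(X,Z)-h(Z)\ge-C(k+r)$. This matches (2) when $k$ is at least of order $r$, which suffices for Example 5. The new content of Theorem 7 lies in the range $k\ll r$. For $k=1$, the perimeter bound of [10] leads to an MSE lower bound of order $r^{-2}$.

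**Borrowed ideas.** Inequality (7) below is a version of the tensor estimate in OpenAI's proof of the logarithmic Brunn–Minkowski conjecture [3, Lemma 6.1]; see also [4, 5]. The estimate, and the idea of using it by duality to bound a variance, are due to that work. We include a full proof because our measures are not symmetric. The use of the gradient of a logarithmic Laplace transform to estimate volumes, in Lemma 10, follows Klartag and Milman [6].

## B Notation conventions

The letters $c,C$ denote positive universal constants that may change between occurrences. Logarithms are natural, $h$ is differential entropy, and $D_{\mathrm{KL}}$ is relative entropy. A law is *isotropic* if it is centered with identity covariance. For a set, $|\cdot|$ is its volume in the appropriate dimension. For a symmetric convex body $\mathcal T$, its norm is $\|\cdot\|_{\mathcal T}$ and its polar is $\mathcal T^\circ$. Potentials of log-concave densities are taken to be lower semicontinuous. In Appendix D.1, subscripts on scalar functions denote partial derivatives, and repeated indices are summed.

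## C Useful mathematical results

We freely use Prékopa's theorem that marginals of log-concave functions are log-concave, Brunn's concavity principle, and the following results.

**(R1) Slicing** [2, Eq. (6)]. Every law $\nu$ with a log-concave density on $\mathbb R^m$ satisfies $|h(\nu)-\frac12\log\det\operatorname{Cov}\nu|\le Cm$.

**(R2) Reverse Santaló inequality** [11]. Every symmetric convex body $\mathcal T\subset\mathbb R^k$ satisfies $|\mathcal T||\mathcal T^\circ|\ge(c/k)^k$.

**(R3) Moment comparison** [12]. If $\rho\ge0$ and $s\mapsto\mathbb P[\rho>s]$ is log-concave on $\mathbb R$, then $(\mathbb E\rho^p/p!)^{1/p}$ is nonincreasing in $p\in\{1,2,\dots\}$.

**(R4) Moment maps.** Let $\mu=e^{-\psi}dz$ be a centered probability measure on $\mathbb R^r$, with $\psi$ smooth and $\nabla^2\psi\succeq\varepsilon I$. There is a smooth convex $\varphi$, with $0\prec\nabla^2\varphi\preceq\varepsilon^{-1}I$, whose gradient is a diffeomorphism of $\mathbb R^r$ pushing $e^{-\varphi}dz$ to $\mu$. See [13] for existence, [14] and [15, Corollary 2.4] for the Hessian bound, and [16] for regularity.

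**(R5) Essential self-adjointness** [17]. On a complete Riemannian manifold with a smooth positive measure, the weighted Laplacian and all its powers are essentially self-adjoint on $C_c^\infty$.

## D The entropy inequality: proofs

### D.1 A second-order variance inequality

**Proposition 8.** *Let $\mu=e^{-\psi}dz$ be a centered probability measure on $\mathbb R^r$, with $\psi$ smooth and $\varepsilon I\preceq\nabla^2\psi\preceq\varepsilon^{-1}I$. If $g$ is smooth and $-\nabla^2\psi\preceq\nabla^2g\preceq\nabla^2\psi$, then*
$$
\min_{a\text{ affine}}\mathbb E_\mu(g-a)^2\le r .
$$

*Proof.* Let $G$ be the Legendre transform of the function $\varphi$ in (R4). Put $\tau=(\nabla^2G)^{-1}\preceq\varepsilon^{-1}I$ and $\Gamma_a=\partial_a\nabla^2G$, so that $\partial_a\tau=-\tau\Gamma_a\tau$. The change of variables formula reads
$$
\psi=\langle z,\nabla G\rangle-G-\log\det\nabla^2G .
$$
Let $\operatorname{div}_\mu W=\partial_aW^a-\psi_aW^a$. One differentiation gives $\psi_i=G_{ia}z_a-\tau^{ab}G_{abi}$, which is equivalent to $\operatorname{div}_\mu(\tau e_i)=-z_i$. Therefore
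$$
Lu:=\operatorname{div}_\mu(\tau\nabla u)=\tau^{ab}u_{ab}-z_au_a .
$$
A second differentiation gives
$$
\psi_{ij}=G_{ij}-LG_{ij}+\operatorname{Tr}(\tau\Gamma_i\tau\Gamma_j). \tag{4}
$$

*Test functions.* Fix $u\in C_c^\infty$, and let
$$
B=\nabla^2u,\quad N=\tau B\tau,\quad T=\tau B\tau B\tau,\quad v=Lu+u,\quad W=\tau\nabla v .
$$
Differentiating $v$ gives $v_i=Lu_i-\operatorname{Tr}(\Gamma_iN)$. By the product rule,
$$
\operatorname{div}_\mu(Ne_i)=\tau^{ib}\big(Lu_b-\operatorname{Tr}(\Gamma_bN)\big)=W^i. \tag{5}
$$
Two integrations by parts now show that, for every smooth $g$,
$$
\mathbb E[g\,Lv]=\mathbb E\operatorname{Tr}(\nabla^2g\,N). \tag{6}
$$

*The tensor estimate.* We claim that
$$
\mathbb E\operatorname{Tr}(\nabla^2\psi\,T)\le\mathbb E(Lv)^2. \tag{7}
$$
The integrands below are invariant under linear changes of coordinates. After integrating by parts, we may therefore evaluate them at each point in coordinates for which $\tau=I$ at that point. In such coordinates, let $B_a=\partial_aB$ and
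$$
\kappa=\sum_a\operatorname{Tr}(\Gamma_aB_aB),\qquad m_1=\sum_a\operatorname{Tr}(\Gamma_a^2B^2),\qquad m_2=\sum_a\operatorname{Tr}\big((\Gamma_aB)^2\big).
$$
At that point we also have
$$
\partial_aN=B_a-\Gamma_aB-B\Gamma_a,\qquad \partial_aT=B_aB+BB_a-\Gamma_aB^2-B\Gamma_aB-B^2\Gamma_a .
$$
By (4), the left side of (7) equals
$$
\mathbb E\big[G_{ij}T^{ij}+\tau^{ab}G_{ija}\partial_bT^{ij}+\operatorname{Tr}(\tau\Gamma_i\tau\Gamma_j)T^{ij}\big]=\mathbb E\big[\|B\|_F^2+2\kappa-m_1-m_2\big]. \tag{8}
$$

For the right side, $Lv=\operatorname{div}_\mu W$, and integration by parts gives
$$
\mathbb E(Lv)^2=\mathbb E\big[\operatorname{Tr}((DW)^2)+\psi_{ij}W^iW^j\big]\ge\mathbb E\operatorname{Tr}((DW)^2).
$$
The Jacobian is $DW=\tau\Omega$, where $\Omega_{ij}=v_{ij}-G_{ija}W^a$ is symmetric. Hence $\operatorname{Tr}((DW+\tau B)^2)\ge0$, that is,
$$
\operatorname{Tr}((DW)^2)\ge-2\operatorname{Tr}(DW\,\tau B)-\operatorname{Tr}((\tau B)^2).
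$$
Furthermore,
$$
\begin{aligned}
-\mathbb E\operatorname{Tr}(DW\,\tau B)&=\mathbb E[W^iLu_i]\overset{(a)}=-\mathbb E[N^{ij}\partial_jLu_i]\\
&\overset{(b)}=\mathbb E\big[\tau^{ab}\partial_aN^{ij}\partial_bB_{ij}+N^{ij}(\tau\Gamma_j\tau)^{ab}u_{abi}+\operatorname{Tr}(NB)\big]\\
&=\mathbb E\Big[\sum_a\|B_a\|_F^2-\kappa+\|B\|_F^2\Big],
\end{aligned}
$$
where $(a)$ uses (5), and $(b)$ uses $\partial_jLu_i=LB_{ij}-(\tau\Gamma_j\tau)^{ab}u_{abi}-B_{ij}$. Combining these bounds with (8), the right side of (7) exceeds the left side by at least
$$
\mathbb E\Big[2\sum_a\|B_a\|_F^2-4\kappa+m_1+m_2\Big]=2\,\mathbb E\sum_a\Big\|B_a-\frac{\Gamma_aB+B\Gamma_a}2\Big\|_F^2\ge0 .
$$
This proves (7).

*Duality.* At a given point, take $\tau=I$ and $B=\operatorname{diag}(b_i)$. The hypothesis on $g$ gives
$$
|\operatorname{Tr}(\nabla^2g\,N)|\le\sum_i|b_i|\psi_{ii}\le\sqrt{\operatorname{Tr}(\tau\nabla^2\psi)\operatorname{Tr}(\nabla^2\psi\,T)} .
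$$
Also, $\mathbb E\operatorname{Tr}(\tau\nabla^2\psi)=\mathbb E\langle z,\nabla\psi\rangle=r$. These two integrations by parts are valid because $\tau$ and $\nabla^2\psi$ are bounded and $\mu$ has Gaussian tails. With $A=L^2+L$, (6), (7) and the Cauchy–Schwarz inequality yield
$$
|\mathbb E[g\,Au]|\le\sqrt r\,\|Au\|_{L^2(\mu)}\qquad\text{for all }u\in C_c^\infty. \tag{9}
$$

The operator $L$ is the weighted Laplacian of the metric $\nabla^2G\succeq\varepsilon I$, which is complete. By (R5), $C_c^\infty$ is a core for the self-adjoint operator $L^2$. It is also a core for $A$, whose graph norm is equivalent. The closure of $A(C_c^\infty)$ is therefore $(\ker A)^\perp$. Since $g\in L^2(\mu)$, (9) says that $g$ is within distance $\sqrt r$ of $\ker A$.

Finally, let $u\in\ker A$, and choose $u^{(j)}\in C_c^\infty$ with $u^{(j)}\to u$ and $Au^{(j)}\to0$ in $L^2(\mu)$. By (6),
$$
\mathbb E\operatorname{Tr}\big((\tau\nabla^2u^{(j)})^2\big)=\mathbb E[u^{(j)}Au^{(j)}]\to0 .
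$$
Thus $u$ has zero distributional Hessian, and so it is affine. ∎

We will use the following integrated form.

**Lemma 9.** *Let $D\subset\mathbb R^r$ be a bounded open convex set containing $0$. Let $g_+,g_-:D\to\mathbb R$ be convex and bounded below, and define*
$$
H(\theta)=\inf_{b\in\mathbb R^r}\log\int_De^{-(1+\theta)g_+(z)-(1-\theta)g_-(z)+\langle b,z\rangle}dz .
$$
*Then, for $|\theta|\le\frac12$,*
$$
H(\theta)+H(-\theta)\le2\log\int_De^{-g_+-g_-}+4r\theta^2 .
$$

*Proof.* First replace $D$ by $\mathbb R^r$, and suppose that $g_\pm$ are smooth and strongly convex, with bounded Hessians. The minimizer $b(\theta)$ is then unique and smooth. The probability measure $\mu_\theta=e^{-\psi_\theta}dz$ proportional to the corresponding integrand is centered. Differentiating twice gives the Schur complement
$$
H''(\theta)=\min_{a\text{ affine}}\mathbb E_{\mu_\theta}(g_+-g_--a)^2 .
$$
For $|\theta|\le\frac12$ we have $\pm\nabla^2(g_+-g_-)\preceq2\nabla^2\psi_\theta$, so $H''\le4r$ by Proposition 8. Since $H(0)\le\log\int e^{-g_+-g_-}$, the claim follows in this case.

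In general, let $g^\varepsilon_\pm(z)=\inf_{z'\in D}\{g_\pm(z')+\|z-z'\|^2/(2\varepsilon)\}$. These convex functions have $\varepsilon^{-1}$-Lipschitz gradients. As $\varepsilon\downarrow0$, they increase to $g_\pm$ on $D$ and to $+\infty$ outside $\overline D$. Convolve them with an even mollifier supported in the ball of radius $\varepsilon$, and add $\varepsilon\|z\|^2$.

The first case applies to the resulting functions $\hat g_\pm$. We have $\hat g_\pm\le g_\pm+O(\varepsilon)$ uniformly on $D$, so their function $H$ is at least the original one minus $O(\varepsilon)$. We also have $\hat g_\pm\ge g_\pm^\varepsilon$, so dominated convergence gives $\limsup_{\varepsilon\downarrow0}\int e^{-\hat g_+-\hat g_-}\le\int_De^{-g_+-g_-}$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

### D.2 A volume estimate

**Lemma 10.** *Let $(X,Z)\in\mathbb R^k\times\mathbb R^r$ have an isotropic log-concave law $\mu$ with bounded support, and let*
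$$
\Phi(a)=\inf_{b\in\mathbb R^r}\log\mathbb Ee^{\langle a,X\rangle+\langle b,Z\rangle},\qquad a\in\mathbb R^k .
$$
*Then $\Phi\ge0$ and $|\{\Phi\le4k\}|\le e^{Ck}$, with $C$ independent of $r$.*

*Proof.* We start with a consequence of (R1). Let $e^{-\phi}$ be an isotropic log-concave density on $\mathbb R^m$, $m\le2k$, and let $\phi(x_0)=\min\phi$. By convexity,
$$
\int e^{(\phi-\min\phi)/2}e^{-\phi}\le\int e^{-\phi((x+x_0)/2)}dx=2^m .
$$
If $D_{\mathrm{KL}}(\nu\|e^{-\phi})\le4k$, then the Gibbs variational inequality gives
$$
\min\phi\le\mathbb E_\nu\phi\le\min\phi+8k+2m\log2 .
$$
Taking $\nu=e^{-\phi}dx$ and using (R1) shows that $|\min\phi|\le Ck$. Since $h(\nu)=\mathbb E_\nu\phi-D_{\mathrm{KL}}(\nu\|e^{-\phi})$, another use of (R1) shows that every such log-concave $\nu$ satisfies
$$
|\log\det\operatorname{Cov}\nu|\le Ck,\qquad \phi\Big(\int x\,d\nu\Big)\le\mathbb E_\nu\phi\le Ck. \tag{10}
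$$

Now $\Phi\ge0$ by Jensen's inequality. The infimum defining $\Phi(a)$ is attained at a unique $b(a)$, which is smooth in $a$. Let $\mu_a$ be the exponential tilt of $\mu$ by $(a,b(a))$. Under $\mu_a$, the mean of $Z$ is $0$, the mean of $X$ is $\nabla\Phi(a)$, and $\Sigma_{X|Z}=\nabla^2\Phi(a)\succ0$. For $a\in\mathcal A:=\frac12\{\Phi\le4k\}$, convexity gives
$$
D_{\mathrm{KL}}(\mu_a\|\mu)=\langle a,\nabla\Phi(a)\rangle-\Phi(a)\le\Phi(2a)-2\Phi(a)\le4k .
$$

The best affine predictor of $X$ from $Z$ under $\mu_a$ has rank at most $k$. It thus depends only on a vector $Z'$ of $\min\{k,r\}$ orthonormal linear functionals of $Z$, and
$$
\det\nabla^2\Phi(a)=\frac{\det\operatorname{Cov}_{\mu_a}\big((X,Z')\big)}{\det\operatorname{Cov}_{\mu_a}(Z')} .
$$
Under $\mu$, the vectors $(X,Z')$, $Z'$ and $X$ are isotropic and have dimension at most $2k$. By data processing, (10) applies to their laws under $\mu_a$. Hence $\det\nabla^2\Phi\ge e^{-Ck}$ on $\mathcal A$, and the density of $X$ under $\mu$ is at least $e^{-Ck}$ on $\nabla\Phi(\mathcal A)$. Since $\nabla\Phi$ is injective,
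$$
e^{-Ck}|\mathcal A|\le|\nabla\Phi(\mathcal A)|\le e^{Ck}. \qquad∎
$$

### D.3 The rotated cube

**Lemma 11.** *For every $n$, there is a cube in $\mathbb R^n$ whose uniform law is isotropic, and under which $\mathbb E\operatorname{Var}(x_i\mid(x_j)_{j\ne i})\le12/n$ for all $i$.*

*Proof.* Let $\xi$ be uniform on $[-\sqrt3,\sqrt3]^n$. Let $x=O\xi$, where $O$ is orthogonal with entries at most $\sqrt{2/n}$ in absolute value, such as the discrete cosine transform. Its $i$th row $o$ satisfies $\|o\|_1\ge\sqrt{n/2}$.

Given $(x_j)_{j\ne i}$, the point $\xi$ is uniform on a chord in direction $o$. If $\eta$ is the distance from $\xi$ to the forward end of this chord, then the expected conditional variance is $\mathbb E\eta^2/4$. Moreover,
$$
\mathbb P[\eta>s]=\prod_j\Big(1-\frac{s|o_j|}{2\sqrt3}\Big)_+\le e^{-s\|o\|_1/(2\sqrt3)} .
$$
Thus $\mathbb E\eta^2/4\le6/\|o\|_1^2\le12/n$. ∎

### D.4 Proof of Theorem 7

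*Uniform fibers.* Suppose first that $(X,Z)$ has density $w(z)\mathbb 1_K(t,z)$, where $K$ is a convex body and $\log w$ is affine. Invertible affine maps of $X$, invertible affine maps of $Z$, and subtraction of a linear function of $Z$ from $X$ all preserve this form. They also preserve $h(X\mid Z)-\frac12\log\det\Sigma_{X|Z}$. We may therefore assume that $(X,Z)$ is isotropic.

Let $K_z=\{t:(t,z)\in K\}$, let $D\ni0$ be the interior of the projection of $K$ on $\mathbb R^r$, and put
$$
V_-=\mathbb E|K_Z|^{-1}=\int_Dw(z)\,dz,\qquad V_+=\mathbb E|K_Z|=\int_Dw(z)|K_z|^2dz .
$$
The function $\rho(z)=|K_z|^{1/k}$ is concave on $D$. By Prékopa's theorem, its tail under the probability measure $w\,dz/V_-$ on $D$ is log-concave. Applying (R3) with $p=k$ and $p=2k$ gives $V_+V_-\le\binom{2k}k\le4^k$. By Jensen's inequality,
$$
h(X\mid Z)=\mathbb E\log|K_Z|\ge-\log V_-\ge\log V_+-k\log4. \tag{11}
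$$

It remains to bound $V_+$ from below. Define
$$
q(\xi)=\int_Dw(z)\,|K_z\cap(K_z+\xi)|\,dz,\qquad m_z(s)=\int_{K_z}e^{\langle s,t\rangle}dt .
$$
The function $q$ is even, continuous, compactly supported and log-concave, with $q(0)=1$ and $\int q=V_+$.

Fix $s\in\mathbb R^k$ and let $g_\pm(z)=-\log\big(\sqrt{w(z)}\,m_z(\pm s)\big)$. These functions are convex and bounded below on $D$. By Fubini's theorem,
$$
\int_De^{-g_+-g_-}=\int q(\xi)e^{\langle s,\xi\rangle}d\xi .
$$
Let $\Phi$ be as in Lemma 10. For $|\theta|\le\frac12$ and every $b\in\mathbb R^r$,
$$
\begin{aligned}
e^{2\Phi(\theta s)}&\le\Big(\int_Dw(z)m_z(\theta s)e^{\langle b,z\rangle/2}dz\Big)^2\\
&\overset{(a)}\le V_-\int_Dw(z)m_z(\theta s)^2e^{\langle b,z\rangle}dz\\
&\overset{(b)}\le V_-\int_De^{-(1+\theta)g_+-(1-\theta)g_-+\langle b,z\rangle}dz,
\end{aligned}
$$
where $(a)$ is the Cauchy–Schwarz inequality, and $(b)$ is Hölder's inequality $m_z(\theta s)^2\le m_z(s)^{1+\theta}m_z(-s)^{1-\theta}$. Thus $H(\pm\theta)\ge2\Phi(\pm\theta s)-\log V_-$. Lemma 9 and $\Phi\ge0$ now give
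$$
\Phi(\theta s)\le\log\Big(V_-\int q(\xi)e^{\langle s,\xi\rangle}d\xi\Big)+2r\theta^2. \tag{12}
$$

We next find a large set of $s$ for which the right side of (12) is $O(k)$. The symmetric convex body $\mathcal T=\{q\ge e^{-k}\}$ satisfies $|\mathcal T|\le e^kV_+$. By log-concavity, $q(\xi)\le e^{-k\|\xi\|_{\mathcal T}}$ outside $\mathcal T$. Hence, for $s\in\frac k2\mathcal T^\circ$ and all $\xi$,
$$
\langle s,\xi\rangle\le\tfrac k2\|\xi\|_{\mathcal T}\le\tfrac k2-\tfrac12\log q(\xi).
$$
Since $\sqrt{q(\xi)}\le q(\xi/2)$, it follows that $\int q(\xi)e^{\langle s,\xi\rangle}d\xi\le e^{k/2}2^kV_+$.

Choose $\theta=\frac12\sqrt{k/(k+r)}$, so that $2r\theta^2\le k/2$. Then (12) gives
$$
\Phi(\theta s)\le k+3k\log2\le4k\qquad\text{for all }s\in\tfrac k2\mathcal T^\circ .
$$
By Lemma 10, $(\theta k/2)^k|\mathcal T^\circ|\le e^{Ck}$. By (R2),
$$
V_+\ge e^{-k}|\mathcal T|\ge(c\theta)^k .
$$
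Together with (11), this proves (2) for uniform fibers. When $w$ is constant, $V_-=|D|/|K|$, so $V_-\le4^k/V_+$ also proves the shadow bound of Section 4.

*General densities.* Let $(X,Z)$ have density $e^{-\Psi}$. Take $n$ independent copies $(X^n,Z^n)$, and let
$$
U=\sum_{j=1}^n\Psi(X_j,Z_j)+E,
$$
where $E$ is an independent standard exponential variable. The density of $(X^n,Z^n,U)$ is $e^{-u}\mathbb 1\{\sum_j\Psi(t_j,z_j)\le u\}$. Conditioned on $U\le u_0$, for large $u_0$, it has the form just treated, with target $X^n$ and observation $(Z^n,U)$.

As $u_0\to\infty$ the covariances converge. The conditional entropies converge as well. Indeed, the fibers are unaffected by the conditioning, and their log-volume equals $U+\log p(Z^n,U)$, where $p$ is the log-concave density of $(Z^n,U)$; this variable is integrable. Therefore
$$
n\,h(X\mid Z)\ge h(X^n\mid Z^n,U)\ge\frac12\log\det\Sigma_{X^n|Z^n,U}-\frac{nk}2\log\Big(1+\frac{nr+1}{nk}\Big)-Cnk .
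$$
Factoring $\det\Sigma_{(X^n,U)|Z^n}$ in two ways gives
$$
\det\Sigma_{X^n|Z^n,U}=(\det\Sigma_{X|Z})^n\,\frac{\Sigma_{U|X^n,Z^n}}{\Sigma_{U|Z^n}}\ge\frac{(\det\Sigma_{X|Z})^n}{1+n\operatorname{Var}\Psi(X,Z)} .
$$
The last variance is finite by log-concavity. Dividing by $n$ and letting $n\to\infty$ proves (2). Inequality (3) follows from
$$
h(X\mid Z)\le h\big(X-\mathbb E[X\mid Z]\big)\le\tfrac12\log\det(2\pi eM_{X|Z}). \tag{13}
$$

*Sharpness.* Take $k$ independent cubes from Lemma 11, each of dimension $\lfloor r/k\rfloor+1\ge(k+r)/(2k)$. Let $X$ consist of their first coordinates. Let $Z$ consist of their other coordinates, padded to dimension $r$ with independent uniform variables on $[-\sqrt3,\sqrt3]$. Then $\Sigma_{X|Z}=I$ and $M_{X|Z}\preceq\frac{24k}{k+r}I$. So (3) is sharp, and by (13) so is (2). The pair $(X,Z)$ is uniform on a cube, and (11) shows that the shadow bound is sharp too. ∎

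## E The log-concave MSE setting: proofs

Write $\Sigma_{\boldsymbol x}^{1/2}S\Sigma_{\boldsymbol x}^{1/2}=V\operatorname{diag}(\lambda_i)V^\top$ with $V$ orthogonal. Replace $\boldsymbol x$ by $V^\top\Sigma_{\boldsymbol x}^{-1/2}\boldsymbol x$ and $f$ by $V^\top\Sigma_{\boldsymbol x}^{1/2}f$. We may then assume that $\boldsymbol x$ is isotropic and that the tasks are the vectors with $\sum_if_i^2/\lambda_i\le1$. The regret is $f^\top M_Rf$, where $M_R=\mathbb E\operatorname{Cov}(\boldsymbol x\mid R^\top\boldsymbol x)$.

### E.1 Proof of Theorem 2

Fix $r<\ell\le d$ and let $k=\ell-r$. We may assume that $R$ has rank $r$, since enlarging its column space can only reduce the regret. Choose $F\in\mathbb R^{d\times k}$ with orthonormal columns that lie in $\operatorname{span}(e_1,\dots,e_\ell)$ and are orthogonal to the columns of $R$. Then $X=F^\top\boldsymbol x$ and $Z=R^\top\boldsymbol x$ have a joint log-concave density, and $\Sigma_{X|Z}=I$. By (3) and the arithmetic–geometric mean inequality,
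$$
\sum_{i=1}^\ell(M_R)_{ii}\ge\operatorname{Tr}(F^\top M_RF)\ge c\,k^2/\ell. \tag{14}
$$

*Pure strategies.* By (14), some unit vector $u$ in the range of $F$ has $u^\top M_Ru\ge ck/\ell$. The task $f=\sqrt{\lambda_\ell}\,u$ is admissible, and its regret is at least $c(k/\ell)\lambda_\ell$.

*Mixed strategies.* Let the adversary choose $\sqrt{\lambda_i}\,e_i$, $i\le\ell$, with probability proportional to $\lambda_i^{-1}$. By (14), its expected regret against every $R$ is
$$
\frac{\sum_{i\le\ell}(M_R)_{ii}}{\sum_{i\le\ell}\lambda_i^{-1}}\ge c\,\frac k\ell\,\beta_\ell^{\mathsf{mix}} .
$$
The same bound then holds against a random $\boldsymbol R$. Maximizing over $\ell$ completes the proof. ∎

### E.2 Proof of Theorem 3

Let $t=\overline\beta^*$ and $J=\min\{r,d-r\}$. We form disjoint blocks $\mathcal I_1,\dots,\mathcal I_J$, where $\mathcal I_j$ consists of the index $r+j$ and some indices from $\{1,\dots,r\}$. Let $n_j$ be its size. The coordinates in each block follow the law of Lemma 11, every other coordinate is uniform on $[-\sqrt3,\sqrt3]$, and all these components are independent. This is an isotropic uniform law on a cube, so in the original coordinates it is uniform on a parallelepiped.

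The representation keeps the first $r+J$ coordinates, except for one from each block. It therefore has dimension $r$. By independence, $M_R$ is diagonal. Its entries are $0$ on the kept coordinates, at most $12/n_j$ on the omitted coordinate of $\mathcal I_j$, and $1$ on the coordinates $i>2r$. The worst-case regret is $\max_i\lambda_i\,\mathbb E(M_{\boldsymbol R})_{ii}$.

*Pure strategies.* Give $\mathcal I_j$ exactly $\lfloor\lambda_{r+j}/t\rfloor$ indices from $\{1,\dots,r\}$, and omit $r+j$. This is possible because $\sum_{j\le J}\lambda_{r+j}/t=r$. Block $j$ contributes at most $12\lambda_{r+j}/n_j\le12t$. An index $i>2r$ contributes $\lambda_i\le\lambda_{2r}\le t$.

*Mixed strategies.* Let $\sigma_j=\sum_{i\in\mathcal I_j}\lambda_i^{-1}$, and omit $i\in\mathcal I_j$ with probability $\lambda_i^{-1}/\sigma_j$. Block $j$ then contributes at most $12/(n_j\sigma_j)$. If $d>2r$, then $\beta^{\mathsf{mix}}_{r+j}\ge j\lambda_{2r}/(2r)$ for $j\le r$, so an index $i>2r$ contributes $\lambda_i\le\lambda_{2r}\le4t$. It thus suffices to choose the blocks so that $n_j\sigma_j\ge1/(16t)$.

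Let $\sigma=\sum_{i\le r}\lambda_i^{-1}$. The indices $j\le J$ with $j<\sigma\lambda_{r+j}$ form an initial segment $\{1,\dots,k\}$, possibly empty. Since $\beta^{\mathsf{mix}}_{r+j}\ge j/(\sigma+j/\lambda_{r+j})$,
$$
\beta^{\mathsf{mix}}_{r+j}\ge\frac j{2\sigma}\quad(j\le k),\qquad\beta^{\mathsf{mix}}_{r+j}\ge\frac{\lambda_{r+j}}2\quad(k<j\le J).
$$
Summing gives
$$
k^2\le4rt\sigma,\qquad\sum_{k<j\le J}\lambda_{r+j}\le2rt. \tag{15}
$$

For $j>k$, give $\mathcal I_j$ exactly $\lfloor\lambda_{r+j}/(4t)\rfloor$ indices from $\{1,\dots,\lfloor r/2\rfloor\}$. This is possible by (15), and it gives $n_j\sigma_j\ge n_j/\lambda_{r+j}\ge1/(4t)$.

If $k\ge1$, deal the indices $r,r-1,\dots,\lfloor r/2\rfloor+1$ cyclically to $\mathcal I_1,\dots,\mathcal I_k$. Counting the index $r+j$, each of these blocks has $n_j\ge r/(2k)$. The dealt weights $\lambda_i^{-1}$ are nonincreasing and sum to at least $\sigma/2$. The totals received by any two blocks therefore differ by at most $\lambda_r^{-1}$. Adding the weight $\lambda_{r+j}^{-1}\ge\lambda_r^{-1}$ gives $\sigma_j\ge\sigma/(2k)$. By (15),
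$$
n_j\sigma_j\ge\frac{r\sigma}{4k^2}\ge\frac1{16t}. \qquad∎
$$
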